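# Cheaper Golden Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

An auction is *not obviously manipulable (NOM)* if no lie improves a bidder's best-case or worst-case utility. Willy Wonka mechanisms secure the best case through *golden tickets*, which are bid profiles on which a bidder receives her ideal outcome at the auctioneer's expense. We ask how much the auctioneer gains by allocating inefficiently so as to make these tickets cheaper. We give tight answers in two settings, for deterministic, individually rational auctions with types in a known range $[0,h]$.

In combinatorial auctions without positive transfers, with $n\ge2$ bidders and $m\ge2$ items, no efficient NOM auction guarantees a positive fraction of the optimal welfare as revenue. Capping bundle sizes is optimal up to an arbitrarily small loss. The best ratio is $1-\Theta(1/\sqrt m)$ for additive, submodular and XOS bidders when $n>\sqrt m$, and $1/2$ for subadditive bidders. In procurement we consider monopoly-free set systems whose feasible sets have at least three agents, with only winners paid. Here the best worst-case ratio of payment to optimal cost is $2$ for efficient NOM auctions, and the golden ratio for NOM auctions in general.

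## 1 Introduction

A mechanism designer must choose an outcome using information held by selfish agents. The classical remedy is strategyproofness, which makes honesty optimal against every behaviour of the other agents. This protection is expensive. A strategyproof seller generally cannot secure a constant fraction of what her goods are worth to the bidders, and a strategyproof buyer may pay far more than the work costs.

Agents with bounded rationality may need less protection. Troyan and Morrill [2020] model an agent who judges each report only by its best and worst possible results. A mechanism is not obviously manipulable (NOM) if honesty is optimal on both counts. Archbold, de Keijzer and Ventre [2024] bring this notion to prior-free revenue maximisation and frugal procurement. Their *Willy Wonka mechanisms* use first-price payments, except that each bid has a *golden ticket* profile, on which the bidder gets her ideal outcome, and a *wooden spoon* profile, on which she loses.

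In that work the allocation function is given, and the task is to place the tickets where they do least harm. However, the allocation function also determines how much a ticket must be worth. A seller who will give every item to a lone bidder with a tiny bid must sometimes give every item away to a bidder with a large value. A buyer who will hire an agent at the highest possible price must sometimes pay that price when the agent's cost is zero. This suggests the question that we study: *how much can the auctioneer gain by refusing some efficient allocations in order to shrink the golden tickets?*

**Related Work.** NOM weakens strategyproofness, whereas the obvious strategyproofness of Li [2017] strengthens it. Archbold et al. [2023] characterise the allocation functions that can be implemented as NOM mechanisms with payments. Psomas and Verma [2022] give a black-box reduction from algorithms to NOM mechanisms in fair division. Shinozaki [2023] studies efficient NOM rules for assigning packages of objects with money.

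The closest work is Archbold et al. [2024], whose model and design template we use. For general outcome spaces they consider maximal-in-range allocation functions. For procurement they give an auction that pays at most twice the cost of the second-best solution. They also ask about designing the allocation function together with the payments. Our results show that two of their statements, Theorem 2 and Lemma 5, need further hypotheses, as we explain in Sections 3.2 and 4.3.

De Keijzer et al. [2025] apply golden tickets to budget-feasible mechanisms. They characterise the best-case constraints by a threshold for each agent, above which she is neither hired nor paid. Our payment caps are thresholds of this kind. The golden ratio also occurs in their work, as the optimal approximation of value under a budget when only the worst-case constraints are imposed. In our problem the objective is payment, and the constant comes from the best-case constraints.

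Frugality for strategyproof auctions was studied by Archer and Tardos [2002], Karlin et al. [2005], Chen et al. [2010] and Kempe et al. [2010], among others. That literature compares payments with the cost of a competing solution or with a first-price equilibrium. We compare them with the optimal cost itself.

**Our Contribution.** All our results concern deterministic, individually rational auctions in which every value or cost lies in a known interval $[0,h]$.

We first sell $m\ge2$ items to $n\ge2$ bidders without positive transfers. For a class of valuations, let $\rho(r)$ be the fraction of her total value that a bidder can always retain when she must give up $r$ items of her choice.

> **Main Result 1 (informal).** Take any class of monotone valuations that contains the additive ones and is closed under scaling down and restriction. The supremum of the fractions of optimal welfare that NOM auctions can guarantee as revenue is
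> $$\max_{0\le r<\min\{n,m\}}\ \min\Big\{\rho(r),\ \frac r{r+1}\Big\}.$$
> For efficient NOM auctions it is zero.

We then buy a feasible set in a monopoly-free set system, paying only the winners. Write $\varphi=(1+\sqrt5)/2$.

> **Main Result 2 (informal).** If every feasible set has at least three agents, then for each $\alpha\ge1$ there is a NOM auction that $\alpha$-approximates the social cost and pays at most $\max\{1+1/\alpha,\varphi\}$ times the optimal cost. No smaller factor works for all such set systems.

The golden ratio balances two costs. Refusing bids above $\theta h$ inflates the social cost by up to $1/\theta$, and it lets us issue tickets at a payment ratio of $1+\theta$. The obstacle is that we cannot refuse every high bid, since some feasible set must be bought. We overcome this with an exchange lemma: any agent whom a simple local search fails to replace has a full-sized ticket at a ratio arbitrarily close to $3/2$. This also gives a black-box reduction.

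> **Main Result 3 (informal).** On the same set systems, any deterministic $\gamma$-approximation algorithm for the social cost yields, with polynomial overhead, a NOM auction that pays at most $\max\{\gamma,(1+\sqrt{1+4\gamma})/2\}$ times the optimal cost.

We also determine the worst-case ratio when the smallest feasible set has one or two agents, and improve the bound for several standard families.

## 2 Preliminaries

**General setup.** There are $n\ge2$ agents, forming the set $[n]=\{1,\dots,n\}$. Agent $i$ has a private type $t_i$ and submits a bid $b_i$ from the same domain. We write a bid profile as $\mathbf b=(b_i,\mathbf b_{-i})$, and we rescale so that $h=1$.

**Auctions.** An auction $M=(a,p)$ maps each profile deterministically to a feasible allocation and a payment vector. We write $u_i(\mathbf b;t_i)$ for the utility of agent $i$ with type $t_i$ on input $\mathbf b$. Every auction is required to be *individually rational*, meaning that $u_i(\mathbf b;b_i)\ge0$ for all $i$ and $\mathbf b$.

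**Goods.** There is a set $[m]$ of $m\ge2$ items, and an allocation gives disjoint bundles to the agents. A type is a monotone valuation $v:2^{[m]}\to[0,1]$ with $v(\emptyset)=0$, taken from a class $\mathcal V$. Utility is value minus payment, and payments are non-negative.

Let $W^*(\mathbf b)$ be the optimal social welfare. An auction is *$\alpha$-approximate* if its welfare is always at least $\alpha W^*(\mathbf b)$, and *$\beta$-competitive* if its revenue is always at least $\beta W^*(\mathbf b)$.

**Chores.** There is a non-empty family $\mathcal A$ of non-empty feasible subsets of $[n]$, and the auction selects one of them as the set of winners. We assume that $\mathcal A$ is *monopoly-free*, so that no agent lies in every feasible set. We write $k$ for the smallest size of a feasible set. A type is a cost in $[0,1]$. A winner's utility is her payment minus her cost. Losers are not paid and have utility zero.

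Let $b(S)=\sum_{j\in S}b_j$ and $C^*(\mathbf b)=\min_{S\in\mathcal A}b(S)$. An auction is *$\alpha$-approximate* if the winning set always costs at most $\alpha C^*(\mathbf b)$, and *$\beta$-frugal* if it always pays at most $\beta C^*(\mathbf b)$ in total.

In both settings an auction is *efficient* if it is $1$-approximate. By individual rationality, a $\beta$-competitive or $\beta$-frugal auction is $\beta$-approximate.

**Incentive compatibility.** An auction is NOM if, for all $i$, $t_i$ and $b_i$,
$$\sup_{\mathbf b_{-i}}u_i((t_i,\mathbf b_{-i});t_i)\ge\sup_{\mathbf b_{-i}}u_i((b_i,\mathbf b_{-i});t_i),\tag{1}$$
$$\inf_{\mathbf b_{-i}}u_i((t_i,\mathbf b_{-i});t_i)\ge\inf_{\mathbf b_{-i}}u_i((b_i,\mathbf b_{-i});t_i).\tag{2}$$
We call it *BNOM* if (1) holds and *WNOM* if (2) holds.

We verify these conditions as Archbold et al. [2024] do. For (1), it suffices that each type can attain truthfully the largest utility that she gets on any profile. For (2), it suffices by individual rationality that each bid has a profile on which no type of that bidder gets positive utility.

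**Serial numbers.** The special profiles of different agents must not coincide. To arrange this, let $Q_\ell$ be the set of rationals in $(0,1)$ whose reduced denominator is a power of the $\ell$th prime. These sets are pairwise disjoint. Each is dense in $[0,1]$ and closed under $x\mapsto1-x$.

## 3 Revenue Maximisation

We call a class $\mathcal V$ *rich* if it has two properties:

1. It contains every additive valuation with $v([m])\le1$.
2. If $v\in\mathcal V$, then $\lambda v\in\mathcal V$ for all $\lambda\in(0,1]$, and $v(\,\cdot\cap S)\in\mathcal V$ for all $S\subseteq[m]$.

Fix a rich class and define
$$\rho(r)=\inf_{v\in\mathcal V,\ v\neq0}\ \max_{|S|\le m-r}\frac{v(S)}{v([m])}\qquad(0\le r\le m).$$
This function is non-increasing, and $\rho(m)=0$.

### 3.1 The price of a golden ticket

Any bundle that a bidder can obtain with a tiny bid must also be available, nearly for free, when she values it highly. Archbold et al. [2024, Lemma 3] use this underbidding argument for maximal-in-range auctions. We apply it to an arbitrary auction and count the items left for the paying bidders.

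**Lemma 1 (Price of a golden ticket).** *Suppose that a BNOM auction is $\alpha$-approximate, with $\alpha>0$, and $\beta$-competitive. Then there is an integer $0\le r<\min\{n,m\}$ such that $\alpha\le\rho(r)$ and $\beta\le r/(r+1)$.*

*Proof.* Call a bundle *free* if bidder 1 receives it on some profiles and the infimum of her payments over these profiles is zero. There are finitely many bundles, so there is $\delta\in(0,1]$ such that she pays at least $\delta$ whenever her bundle is not free.

Take a non-zero $v\in\mathcal V$ and $0<\lambda<\delta$. On the profile $(\lambda v,0,\dots,0)$ she pays at most $\lambda$, so her bundle $S$ is free. The welfare guarantee gives $v(S)\ge\alpha v([m])$. Let $F$ be a largest free bundle and write $|F|=m-s$. We have shown that $\alpha\le\rho(s)$, and in particular $s<m$. Put $r=\min\{s,n-1\}$. Then $\alpha\le\rho(r)$.

Now give bidder 1 the valuation $v(S)=|S\cap F|/|F|$, and let $0<\varepsilon<1/m$. Since $F$ is free, she has utility above $1-\varepsilon$ on some profile. By (1) this also happens on a profile $\mathbf b$ with $b_1=v$. There she receives all of $F$ and pays less than $\varepsilon$.

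At most $r$ other bidders receive an item on $\mathbf b$, so their total payment $P$ is at most $r$. Individual rationality gives $W^*(\mathbf b)\ge1+P$. Hence
$$\beta\le\frac{P+\varepsilon}{P+1}\le\frac{r+\varepsilon}{r+1},$$
and we let $\varepsilon\to0$. ∎

### 3.2 Rationing

Lemma 1 suggests that no bidder should ever receive more than $m-r$ items. Her golden ticket then leaves $r$ items, which we can sell to $r$ other bidders at nearly the highest price. We let those bidders' bids specify which items the ticket holder goes without.

Fix $1\le r<\min\{n,m\}$ and $\varepsilon\in(0,1)$. Let $e_g$ be the additive valuation with value 1 for item $g$ and value 0 for every other item.

**Definition 1 (Marked profile).** A profile $\mathbf b$ has the *mark* $(i,\lambda)$ if:

1. $\lambda\in Q_i\cup Q_{n+i}$, $\lambda>1-\varepsilon$ and $b_i([m])\notin[\lambda,1)$;
2. among the bidders other than $i$, there are $r$ who bid $\lambda e_{g_1},\dots,\lambda e_{g_r}$ for distinct items $g_1,\dots,g_r$, and the rest bid zero.

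A profile has at most one mark. Indeed, suppose that it has marks $(i,\lambda)$ and $(j,\lambda')$. If $i=j$, then $\lambda=\lambda'$ by the second condition. If $i\ne j$, then $\lambda\ne\lambda'$. Some bid has the form $\lambda'e_g$, and under the first mark only $i$ can make this bid. Thus $b_i([m])=\lambda'$, which forces $\lambda'<\lambda$. By symmetry $\lambda<\lambda'$, a contradiction.

**Mechanism 1** (Rationed Willy Wonka auction). *Input:* a profile $\mathbf b$ and a $\gamma$-approximate allocation function, where $0<\gamma\le1$.

1. If $\mathbf b$ has a mark $(i,\lambda)$, sell each of $g_1,\dots,g_r$ at price $\lambda$ to the corresponding bidder in Definition 1.
   - If $\lambda\in Q_i$, give all other items to $i$ for free.
   - If $\lambda\in Q_{n+i}$, give $i$ nothing and charge her nothing.
2. Otherwise, compute a $\gamma$-approximate allocation. Replace each bundle of more than $m-r$ items by a subset of size $m-r$ for which its owner bids most. Charge every bidder her bid for her final bundle.

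**Theorem 1.** *For every rich class, Mechanism 1 is NOM and $\min\{\gamma\rho(r),(1-\varepsilon)r/(r+1)\}$-competitive. Consequently, the supremum of the competitive ratios of NOM auctions is*
$$\beta^*=\max_{0\le r<\min\{n,m\}}\min\Big\{\rho(r),\frac r{r+1}\Big\}.$$

*Proof.* The mechanism is individually rational and its payments are non-negative.

No bidder ever receives more than $m-r$ items. Thus bidder $i$ with valuation $v$ never has utility above $v(S)$, where $S$ is her favourite bundle of size $m-r$. By density, there is $\lambda\in Q_i$ with $\lambda>1-\varepsilon$ and $v([m])\notin[\lambda,1)$. Let $r$ other bidders bid $\lambda e_g$, one for each $g\notin S$, and let the rest bid zero. Bidding truthfully, $i$ then receives $S$ for free. This proves (1).

For any bid of $i$, the same construction with $\lambda\in Q_{n+i}$ gives a profile on which she receives and pays nothing. This proves (2).

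On a marked profile the revenue is $r\lambda$ and $W^*(\mathbf b)\le r+1$, so the ratio is at least $(1-\varepsilon)r/(r+1)$. On an unmarked profile, apply the definition of $\rho$ to each bid restricted to its owner's initial bundle. Each bidder retains at least a $\rho(r)$ fraction of her value, so the revenue is at least $\gamma\rho(r)W^*(\mathbf b)$.

Taking $\gamma=1$ and $\varepsilon\to0$ shows that the supremum is at least $\beta^*$, the term $r=0$ being trivial. Lemma 1 with $\alpha=\beta$ gives the reverse inequality. ∎

For submodular bidders, step 2 can instead repeatedly delete an item of least marginal value. Deleting such an item from a bundle of size $s$ loses at most a $1/s$ fraction of its value, so at least a $1-r/m$ fraction survives. The proof of NOM is unaffected, since it uses only the size of the final bundles.

We next evaluate $\beta^*$. A valuation is *MPH-$d$* [Feige et al., 2015] if it is a maximum of functions $S\mapsto\sum_{E\subseteq S,\ 1\le|E|\le d}w_E$ with all $w_E\ge0$. The case $d=1$ is the class XOS, which contains the submodular valuations. All the classes below are rich.

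**Corollary 1.**

1. *For additive, submodular or XOS bidders, $\rho(r)=1-r/m$. If $n>\sqrt m$, then $1/(\sqrt m+1)\le1-\beta^*\le1/\sqrt m$.*
2. *For MPH-$d$ bidders with $1\le d\le m$ and $n>\sqrt{m/d}$, we have $\frac12\sqrt{d/m}\le1-\beta^*\le\sqrt{d/m}$.*
3. *For subadditive bidders, $\beta^*=1/2$.*
4. *For arbitrary monotone bidders, $\beta^*=0$.*

*Proof.* Given an MPH-$d$ valuation, take a function attaining the maximum at $[m]$ and delete $r$ uniformly random items. Each set $E$ survives with probability at least $\binom{m-d}r/\binom mr$. The valuation $\binom{|S|}d/\binom md$ retains exactly this fraction, so $\rho(r)=\binom{m-d}r/\binom mr$. For $d=1$ the extremal valuation is additive, which gives the formula in part 1. In general,
$$1-dr/m\le\rho(r)\le e^{-dr/m}.$$

Put $x=\sqrt{d/m}\le1$. The choice $r=\lfloor1/x\rfloor$ is allowed and gives $1-\beta^*\le x$. Conversely, if $r\le1/x$, then $1/(r+1)\ge x/(1+x)\ge x/2$. If $r>1/x$, then $1-\rho(r)\ge1-e^{-x}\ge x/2$, and for $d=1$ we have $1-\rho(r)>x$. This proves parts 1 and 2.

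For subadditive $v$ and any item $g$ we have $v([m])\le v([m]\setminus\{g\})+v(\{g\})$, so $\rho(1)\ge1/2$. The valuation equal to $1$ on $[m]$ and $1/2$ on all other non-empty bundles shows that $\rho(r)\le1/2$ for $r\ge1$. This proves part 3. For part 4, a bidder who values only $[m]$ gives $\rho(1)=0$. ∎

**Corollary 2.** *On a rich class, no BNOM auction that is $\alpha$-approximate with $\alpha>1-1/m$ has a positive competitive ratio.*

*Proof.* The valuation $|S|/m$ gives $\rho(1)\le1-1/m$, so we must have $r=0$ in Lemma 1. ∎

This argument does not use monotonicity of the other bids, so it also applies when non-monotone valuations are allowed. Theorem 2 of Archbold et al. [2024], applied to a combinatorial auction with the full range, would give an efficient NOM auction with ratio $1-1/\min\{n,m\}$. It therefore cannot hold in that generality. Their mechanism waives a payment only when the number of winners is largest, whereas their Lemma 3 requires a bidder's favourite bundle to be free, and that bundle may be $[m]$.

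## 4 Frugal Procurement

We now turn to chores. Here wooden spoons cost nothing.

**Lemma 2 (Wooden spoon for procurement).** *Every auction that is $\beta$-frugal for some finite $\beta$ is WNOM.*

*Proof.* Fix $b_i$ and let everyone else bid zero. Some feasible set omits $i$, so $C^*(\mathbf b)=0$ and nobody is paid. Hence no type of agent $i$ has positive utility on this profile. ∎

For BNOM we give each agent $i$ a *cap* $\pi_i\ge0$ and ensure two properties:

- **(C1)** Agent $i$ is never paid more than $\pi_i$.
- **(C2)** For each bid $b_i<\pi_i$ there is a profile on which she wins and is paid $\pi_i$.

Under (C1), her utility with cost $t$ never exceeds $\max\{\pi_i-t,0\}$. Truthful bidding attains this bound, by (C2) if $t<\pi_i$ and by individual rationality otherwise. So (1) holds. Our task is to choose caps that are cheap to honour but still allow us to buy a good feasible set.

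### 4.1 Locked pairs

Let $\mathcal S$ be the family of inclusion-minimal feasible sets. Call a set of agents *sufficient* if it contains a feasible set. The members of $\mathcal S$ are exactly the minimal sufficient sets.

**Definition 2 (Locked pairs and anchored agents).** A pair of distinct agents $y,z\in S\in\mathcal S$ is *locked in $S$* if there is no $x\in[n]$ for which $(S\setminus\{y,z\})\cup\{x\}$ is sufficient. Agent $i$ is *anchored* if some $S\in\mathcal S$ contains $i$ together with a locked pair of two other agents.

An anchored agent has a cheap ticket. If she has cost zero, the locked pair can raise the optimal cost to almost 2, so paying her 1 gives a ratio of about $3/2$. But this pays the members of the pair almost 1 each, and so they need full-sized tickets too. The next lemma provides them.

**Lemma 3 (Exchange lemma).** *Let $k\ge3$. Then both members of any locked pair are anchored.*

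*Proof.* Let $\{i,z\}$ be locked in $S$ and put $W=S\setminus\{i,z\}$. Choose a smallest $Y\subseteq W$ such that $Y\cup\{i,x\}$ is sufficient for some $x\in[n]$. Such a set exists, because $W$ qualifies with $x=z$. Fix a corresponding $x$ and let $T=Y\cup\{i,x\}$.

No single agent makes $W$ sufficient, so neither $Y\cup\{i\}$ nor $Y\cup\{x\}$ is sufficient. In particular $x\notin Y\cup\{i\}$. By the choice of $Y$, deleting a member of $Y$ from $T$ also destroys sufficiency. Hence $T\in\mathcal S$.

Since $|T|\ge3$, there is some $y\in Y$. For every $x'\in[n]$, the set
$$(T\setminus\{x,y\})\cup\{x'\}=(Y\setminus\{y\})\cup\{i,x'\}$$
is insufficient, again by the choice of $Y$. Thus $\{x,y\}$ is locked in $T$, and $i$ is anchored. The same argument applies to $z$. ∎

### 4.2 Two sizes of golden ticket

Fix $\theta\in(1/2,1]$. Anchored agents will have cap 1, and the other potential winners will have cap $\theta$. Our small ticket adapts the procurement ticket of Archbold et al. [2024], in which the other winners' bids sum to 1.

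**Definition 3 (Small and large tickets).** Let $S\in\mathcal S$ contain distinct agents $i,y,z$. Let $\mathbf b$ be a profile in which all agents outside $S$ bid 1, all agents in $S\setminus\{i,y,z\}$ bid 0, and $b_y,b_z\in Q_i$.

- It is a *small ticket for $i$* if $b_i<\theta$, $b_y\le\theta$, $b_z\le\theta$, $b(S)\le1$ and
$$\theta+b_y+b_z\le(1+\theta)\,b(S).\tag{3}$$
- It is a *large ticket for $i$* if $\{y,z\}$ is locked in $S$, $b_y=b_z\le1-b_i$ and
$$1+b_y+b_z\le(1+\theta)\,b(S).\tag{4}$$

**Lemma 4 (Golden tickets for procurement).**

1. *A ticket profile determines $S$, $i$ and $\{y,z\}$.*
2. *On a ticket profile, $b(S)=C^*(\mathbf b)$.*
3. *If $i$ lies in some $S\in\mathcal S$ with $|S|\ge3$, then every $b_i<\theta$ extends to a small ticket for $i$.*
4. *If $i$ is anchored, then every $b_i<1$ extends to a large ticket for $i$.*

*Proof.* (1) We have $S=\{j:b_j<1\}$. At most three bids lie in $(0,1)$ and at least two lie in $Q_i$, so no other $Q_j$ contains two of them. This determines $i$. The agents $y,z$ are the other members of $S$ with positive bids.

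(2) Every other $T\in\mathcal S$ contains an agent outside $S$, and so costs at least 1. This settles small tickets. On a large ticket,
$$b(S)=b_i+2b_y\le1+b_y\le2.$$
If $T$ has at least two agents outside $S$, it costs at least 2. If it has exactly one, then it contains $y$ or $z$ because the pair is locked, and it costs at least $1+b_y$.

(3) Choose any two other agents $y,z\in S$. If $b_i=0$, take $b_y\in Q_i\cap(1-\theta,\theta)$ and $b_z=1-b_y$. Then inequality (3) holds with equality. If $b_i>0$, then inequality (3) is strict at $b_y=b_z=(1-b_i)/2<\theta$. We may therefore take $b_y=b_z\in Q_i$ slightly below this value.

(4) Choose $S,y,z$ witnessing that $i$ is anchored. At $b_y=b_z=1-b_i$, inequality (4) is strict, because
$$3-2b_i\le\tfrac32(2-b_i)<(1+\theta)(2-b_i).$$
Again we take $b_y=b_z\in Q_i$ slightly below this value. ∎

Away from ticket profiles, the mechanism tries to replace each expensive winner, together with one other winner, by a single agent.

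**Mechanism 2** (Two-ticket procurement auction). *Input:* a profile $\mathbf b$ and a $\gamma$-approximate allocation function, where $\gamma\ge1$.

1. If $\mathbf b$ is a ticket for $i$, select its set $S$. Pay $i$ the amount 1 if the ticket is large, and $\theta$ otherwise. Pay the other winners their bids and stop.
2. Compute a $\gamma$-approximate feasible set and let $S\in\mathcal S$ be a subset of it.
3. While there are distinct $i,z\in S$ with $b_i>\theta$ such that $\{i,z\}$ is not locked in $S$:
   - choose $x$ such that $(S\setminus\{i,z\})\cup\{x\}$ is sufficient;
   - replace $S$ by a member of $\mathcal S$ contained in this set.
4. Select $S$ and pay each winner her bid.

**Theorem 2.** *Let $k\ge3$ and $\theta\in(1/2,1]$. Mechanism 2 is NOM, $(\gamma/\theta)$-approximate and $\max\{\gamma/\theta,1+\theta\}$-frugal. For fixed $\theta$ that is rational or a quadratic irrational, it runs on rational bids in polynomial time, given access to the allocation function.*

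*Proof.* Step 1 is well defined by Lemma 4. Each iteration of step 3 decreases $|S|$, so there are at most $n$ iterations. Every winner is paid at least her bid, so the mechanism is individually rational.

*Cost and payments.* On a ticket profile the selected set is optimal by Lemma 4, and the total payment is at most $(1+\theta)C^*(\mathbf b)$ by (3) or (4).

On any other profile, put $\hat b_j=b_j$ if $b_j\le\theta$ and $\hat b_j=1$ otherwise. Then $b_j\le\hat b_j\le b_j/\theta$. An iteration of step 3 removes an agent with $\hat b_i=1$ and adds at most one agent, so it does not increase $\hat b(S)$. If $S_0$ is the set from step 2, the final cost and payment are both
$$b(S)\le\hat b(S)\le\hat b(S_0)\le b(S_0)/\theta\le(\gamma/\theta)\,C^*(\mathbf b).$$

*Incentives.* Lemma 2 gives WNOM. Agents in no member of $\mathcal S$ never win, and we give them cap 0. For every other agent, let $\pi_i=1$ if she is anchored and $\pi_i=\theta$ otherwise. No payment exceeds 1. To prove (C1), it remains to show that only anchored agents are paid more than $\theta$.

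- On a ticket that is not large, nobody is paid more than $\theta$.
- On a large ticket, only $i$, $y$ and $z$ receive positive payments. Agent $i$ is anchored by definition, and $y$ and $z$ are anchored by Lemma 3.
- In step 4, a winner bidding above $\theta$ forms a locked pair with every other winner, since the loop has ended. She is anchored by Lemma 3.

Parts 3 and 4 of Lemma 4 give (C2), since an agent who is not anchored has no large ticket. Hence the mechanism is BNOM.

*Running time.* A set $W$ is sufficient exactly when the allocation function returns a set of cost zero on the profile that is 0 on $W$ and 1 elsewhere. With polynomially many such tests we can check membership of $\mathcal S$, extract a minimal feasible subset, and test whether a pair is locked. Recognising a ticket additionally requires only arithmetic comparisons and tests of membership in $Q_1,\dots,Q_n$. ∎

The mechanism never has to decide whether an agent is anchored, because a large ticket carries a certificate of that fact.

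**Corollary 3.** *For $k\ge3$, a $\gamma$-approximate allocation function yields a NOM auction that is $\max\{\gamma,(1+\sqrt{1+4\gamma})/2\}$-frugal.*

*Proof.* If $\gamma\le2$, take the positive solution of $\theta(1+\theta)=\gamma$, which lies in $[1/\varphi,1]$. If $\gamma>2$, take $\theta=1$. ∎

### 4.3 A matching lower bound

We construct a set system with an agent who can win only as part of a very large team. Whenever that team is expensive, a much cheaper alternative exists.

**Theorem 3.** *For every $k\ge3$ and $\eta>0$ there is a monopoly-free set system, with smallest feasible set of size $k$, on which every $\alpha$-approximate, $\beta$-frugal BNOM auction satisfies*
$$\beta\ge\frac{1+\alpha}{\alpha+\eta}\qquad\text{and}\qquad\beta\ge\varphi-\eta.$$

*Proof.* Take a set $B$ of $L\ge\max\{k+1,(k-1)/\eta\}$ agents and two further agents $i$ and $j$. The feasible sets are $B\cup\{i\}$ and the sets $K\cup\{j\}$ with $K\subseteq B$ and $|K|=k-1$. This system is monopoly-free.

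Fix $0<t<1/\alpha$. Suppose that $i$ bids $t$, $j$ bids 1 and everyone in $B$ bids zero. The approximation guarantee forces $i$ to win, and she is paid at least $t$. By (1), applied to cost zero, her payments when she bids zero have supremum at least $t$. As $t$ was arbitrary, this supremum is at least $1/\alpha$.

Hence for each $0<t<1/\alpha$ there is a profile $\mathbf b$ with $b_i=0$ and $p_i(\mathbf b)>t$. Losers are not paid, so the winning set is $B\cup\{i\}$. Write $x=b(B)$ and $C=C^*(\mathbf b)$. Then
$$t+x\le\beta C,\qquad C\le x,\qquad C\le1+\eta x.$$
The first inequality follows from frugality and individual rationality. The second comes from the set $B\cup\{i\}$, and the third from $j$ together with the $k-1$ cheapest members of $B$.

The first two inequalities give $t\le(\beta-1)C$. The first and third give $(1-\eta\beta)C\le1$. Therefore
$$t(1-\eta\beta)\le\beta-1,$$
which is trivially true also when $1-\eta\beta<0$. Letting $t\to1/\alpha$ gives $\beta(\alpha+\eta)\ge1+\alpha$.

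A $\beta$-frugal auction is $\beta$-approximate, so we also have $\beta(\beta+\eta)\ge1+\beta$. Since $\beta\ge1$, this implies $(\beta+\eta)^2\ge1+(\beta+\eta)$, and hence $\beta+\eta\ge\varphi$. ∎

**Corollary 4.** *Fix $k\ge3$ and $\alpha\ge1$. The least $\beta$ such that every monopoly-free set system with smallest feasible set of size $k$ admits an $\alpha$-approximate, $\beta$-frugal NOM auction is $\max\{1+1/\alpha,\varphi\}$.*

*Proof.* Apply Theorem 2 with $\gamma=1$ and $\theta=1/\min\{\alpha,\varphi\}$, and let $\eta\to0$ in Theorem 3. ∎

In the system above, agent $i$ is not anchored, so Mechanism 2 never pays her more than $\theta$. Thus the necessity of a payment of $h$ in Lemma 5 of Archbold et al. [2024] fails for $\alpha>1$. The overbid in their proof ranges only up to $h/\alpha$, and our improvement comes from the gap between $h/\alpha$ and $h$.

### 4.4 Other feasible sets

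We finish with the cases $k\le2$ and with some families on which the worst case does not arise. In particular, part 3 below shows that Theorem 3 depends on the buyer being unable to hire redundant agents.

**Claim 1.** *The following hold for monopoly-free set systems.*

1. *If $k=1$, no BNOM auction has a finite frugality ratio.*
2. *If all feasible sets have size $k\ge2$, as for spanning trees, the optimal NOM frugality ratio is $k/(k-1)$, and an efficient auction attains it.*
3. *If $k\ge2$ and every superset of a feasible set is feasible, there is a $k/(k-1)$-frugal NOM auction.*
4. *If $k=2$, there is an efficient $2$-frugal NOM auction.*
5. *If the feasible sets are the simple source–sink paths of a graph and $k\ge3$, there is an efficient $(3/2+\varepsilon)$-frugal NOM auction for every $\varepsilon\in(0,1/2]$.*

*Proof.* (1) Let $\{i\}$ be feasible and suppose that the auction is $\beta$-frugal. If $i$ bids $t\in(0,1/\beta)$ and everyone else bids 1, she must win and receive a positive payment. By BNOM she also receives a positive payment on some profile with $b_i=0$. On that profile $C^*(\mathbf b)=0$, a contradiction.

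(2) and (3) Select an optimal set and pay the bids, with one exception. If $b_i<1$, all other bids are 1, and $i$ lies in some feasible set, select a smallest feasible set containing $i$ and pay each member 1. Its size $s$ is $k$ in part 2, and $k$ or $k+1$ in part 3. In each case $C^*(\mathbf b)\ge s-1$, so the ratio is at most $k/(k-1)$. In part 2 the selected set is optimal. Properties (C1) and (C2) hold with cap 1 for every potential winner, and Lemma 2 gives WNOM.

For the lower bound in part 2, let $i$ be a winner on the all-ones profile, where she is paid at least 1. By BNOM, for each $t\in(0,1)$ she is paid more than $t$ on some profile with $b_i=0$. There $t+C^*(\mathbf b)\le\beta C^*(\mathbf b)$ and $C^*(\mathbf b)\le k-1$. Hence $\beta\ge1+t/(k-1)$, and we let $t\to1$.

(4) Select an optimal member of $\mathcal S$ and pay the bids, with two exceptions. Use the exception above for agents in a feasible set of size two, and honour the small tickets of Definition 3 with $\theta=1$. The former profiles have one bid below 1 and the latter have at least three, so they do not overlap. Both select an optimal set and pay at most twice its cost. By Lemma 4, which does not assume $k\ge3$, every potential winner satisfies (C1) and (C2) with cap 1. Lemma 2 gives WNOM.

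(5) The first and last edges of any feasible path are locked, since a single replacement edge would have to join the source to the sink. The other edges of the path are thus anchored by definition, and these two are anchored by Lemma 3. Step 3 of Mechanism 2 served only to ensure that expensive winners are anchored, so we may omit it. Now take $\gamma=1$ and $\theta=1/2+\varepsilon$. ∎

By part 2, the bound in part 4 is tight in the worst case, and the constant $3/2$ in part 5 is tight for $k=3$.

## 5 Conclusion

In both of our settings, the best NOM guarantee requires giving up efficiency. A seller limits the size of bundles, so that every golden ticket leaves something to sell. A buyer limits the price of replaceable agents, so that their tickets are worth less. These two restrictions give the optimal revenue ratio for every rich valuation class, and the optimal worst-case trade-off between cost and payment when feasible sets have at least three agents.

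Several questions remain. What is the optimal frugality ratio of a given set system, and can it be computed efficiently? Does inefficiency improve the worst case for path auctions when all paths are long? How does Theorem 1 change for randomised auctions that are NOM in expectation? Finally, our tickets occupy a set of profiles of measure zero. It would be interesting to know how much of the gain survives if a bidder must have a noticeable chance of finding one.
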